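\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\pen}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AK}{\mathcal{A}_K}
\newcommand{\M}{\mathcal{M}}

\title{\Large Consistency of regularized $K$-means\\ through completion of the centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strong consistency theorem of Raymaekers and Zamar for $K$-means with a best-subset, lasso, ridge or group-lasso penalty on the centers. The four penalties are treated together, using only the ordinary strong law of large numbers and Fatou's lemma. No uniform law, weak convergence theory or preliminary bound on the centers is needed. The key observation is that diverging coordinates of the sample centers can be replaced by arbitrary real numbers, and that the resulting limit is always optimal for the population. The same argument removes the uniqueness assumption from the theorem. Variable selection by hard-thresholding follows as a consequence.
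\end{abstract}

\section{Introduction}

Clustering describes a dataset by a small number of groups of similar observations. In $K$-means \citep{MacQueen1967}, the groups of a sample $x_1,\ldots,x_n$ in $\R^p$ are determined by a set $A$ of at most $K$ centers, chosen to minimize
\begin{equation}\label{eq:kmeans}
\frac1n\sum_{i=1}^n\min_{a\in A}\|x_i-a\|_2^2 .
\end{equation}
When only some of the variables carry the group structure, it is useful to regularize this criterion. \citet{Witten2010} do so through weights on the variables, and \citet{Sun2012} through a group-lasso penalty on the centers. \citet{RZ2020} consider four penalties on the centers, among them an $\ell_0$ penalty which leads to hard-thresholding (HT) $K$-means. Their main theorem states that, for all four, the optimal value and the optimal centers converge almost surely to their population counterparts.

The model for such results is the theorem of \citet{Pollard1981} on classical $K$-means. His proof first confines the sample centers to a fixed ball, using that $K$ centers do strictly better than $K-1$. It then applies a uniform law of large numbers and the continuity of the criterion. A penalty can upset both stages. As an illustration, take the uniform distribution on $\{-1,1\}$, and add a cost of $2$ whenever some center is nonzero. The set $\{0\}$ has value $1$ and every other set has value at least $2$. The optimum is thus unique for every $K$, yet additional centers bring no improvement. Moreover, the criterion is discontinuous at this optimum.

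Other approaches to consistency use the Wasserstein distance \citep{Pollard1982}, Skorohod's representation \citep{Cuesta1988}, or continuity of the solution set as a function of the distribution \citep{Jaffe2022}. The closest work to ours is that of \citet{Thorpe2015}, who use $\Gamma$-convergence and allow for a coercive penalty. The $\ell_0$ penalty is bounded, so it is not coercive.

We make no attempt to bound the centers. Along a subsequence each of their coordinates has a limit, possibly infinite, and we show that \emph{every} way of replacing the infinite limits by real numbers gives a population optimum. Replacing them by the sample coordinates themselves then proves the theorem.

Section~\ref{sec:meth} sets up the problem and describes this device. Section~\ref{sec:theo} states the results, Section~\ref{sec:comp} compares the argument with earlier ones, and Section~\ref{sec:ex} gives an example with diverging centers. Complete proofs are in the Supplementary material at the end of this paper.

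\section{Methodology}\label{sec:meth}

\subsection{Regularized $K$-means clustering}

For a real matrix $\mu$ with $p$ columns $\mu_{\cdot,1},\ldots,\mu_{\cdot,p}$, the penalties of interest are
\begin{align*}
&\text{\textbf{best-subset}:} & \pen_0(\mu)&=\#\{j:\mu_{\cdot,j}\neq0\},\\
&\text{\textbf{lasso}:} & \pen_1(\mu)&=\textstyle\sum_{j}\|\mu_{\cdot,j}\|_1,\\
&\text{\textbf{ridge}:} & \pen_2(\mu)&=\textstyle\sum_{j}\|\mu_{\cdot,j}\|_2^2,\\
&\text{\textbf{group-lasso}:} & \pen_3(\mu)&=\textstyle\sum_{j}\|\mu_{\cdot,j}\|_2 .
\end{align*}
The penalty of a finite set is that of a matrix which lists each of its points once as a row. Each of the four penalties $\pen$ has the following two properties.
\begin{enumerate}
\item[(P1)] It is nonnegative, ignores the order of the rows, and does not increase when a row is deleted.
\item[(P2)] If $0<\theta<1$ and $|\mu_{l,j}|\ge\theta|\nu_{l,j}|$ for all $l,j$, then $\pen(\mu)\ge\theta^2\pen(\nu)$.
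\end{enumerate}
The first is evident. The second holds because $\pen$ is nondecreasing in the absolute value of each entry, and $\pen(\theta\nu)=\theta^q\pen(\nu)$ with $q\in\{0,1,2\}$.

For any nonempty $S\subset\R^p$, finite or not, and any distribution $Q$, write
\[
d(x,S)=\inf_{s\in S}\|x-s\|_2,\qquad D(S,Q)=\int d(x,S)^2\,Q(dx).
\]
Note that enlarging $S$ cannot increase $D(S,Q)$. Let $\AK$ be the collection of nonempty subsets of $\R^p$ with at most $K$ points. For fixed $\lambda\ge0$, regularized $K$-means minimizes
\[
W(A,Q)=D(A,Q)+\lambda\pen(A)
\]
over $A\in\AK$. When $Q$ is the empirical distribution, the first term is (\ref{eq:kmeans}).

\begin{remark}[Matrices of centers]
One may also minimize over $K\times p$ matrices, in which rows can be repeated. The set of rows of an optimal matrix is then an optimal set. Indeed, deleting repeated rows does not increase the criterion, and neither does padding a set of fewer than $K$ points with zero rows. The results below thus cover this formulation too.
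\end{remark}

\subsection{Completion of the centers}

\begin{definition}[Completion]
Let $(\mu^n)$ be a sequence of $k\times p$ matrices, each entry of which converges in $[-\infty,\infty]$. A completion of the sequence is a real $k\times p$ matrix $\nu$ such that $\nu_{l,j}=\lim_n\mu^n_{l,j}$ whenever this limit is finite. The other entries of $\nu$ are arbitrary.
\end{definition}

\noindent For instance, the completions of
\[
\mu^n=\begin{pmatrix}1+1/n&n\\1/n&2\end{pmatrix}
\qquad\text{are}\qquad
\nu=\begin{pmatrix}1&t\\0&2\end{pmatrix},\quad t\in\R .
\]
The intuition is that an infinite coordinate is the worst possible choice for both terms of $W$. It puts the center infinitely far from every observation, and it is penalized at least as heavily as any finite value. It is important to replace single coordinates and not whole centers, since this never brings in an unused variable.

\section{Consistency and variable selection}\label{sec:theo}

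Let $x_1,x_2,\ldots$ be independent observations from a distribution $F$ on $\R^p$, and let $F_n$ be the empirical distribution of the first $n$. Fix $K\ge1$ and $\lambda\ge0$. The assumptions of \citet{RZ2020} are:
\begin{enumerate}[a)]
\item $\int\|x\|_2^2\,F(dx)<\infty$;
\item for each $k\le K$, the function $W(\cdot,F)$ has a unique minimizer $\bar A(k)$ over $\mathcal A_k$;
\item $\pen\in\{\pen_0,\pen_1,\pen_2,\pen_3\}$.
\end{enumerate}
Put $w=\inf_{A\in\AK}W(A,F)$ and $\M=\{A\in\AK:W(A,F)=w\}$. Finite sets are compared in the Hausdorff distance
\[
d_H(A,B)=\max\Big\{\max_{a\in A}d(a,B),\ \max_{b\in B}d(b,A)\Big\}.
\]
We call a sequence $A_n\in\AK$ \emph{nearly optimal} if
\[
W(A_n,F_n)-\inf_{A\in\AK}W(A,F_n)\to0 .
\]
Such sequences always exist, and they include every sequence of exact minimizers. The last sentence of the following theorem contains Theorem~1 of \citet{RZ2020}.

\begin{theorem}\label{theo:cons}
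Assume a) and c). Then $\M$ is nonempty and, with probability one, every nearly optimal sequence $(A_n)$ satisfies
\begin{enumerate}
\item $W(A_n,F_n)\to w$;
\item $\inf_{B\in\M}d_H(A_n,B)\to0$.
\end{enumerate}
In particular, if b) holds as well, so that $\M=\{\bar A(K)\}$, then almost surely $W(A_n,F_n)\to W(\bar A(K),F)$ and $d_H(A_n,\bar A(K))\to0$.
\end{theorem}

\noindent The exceptional null set does not depend on the choice of $A_n$, so no measurable selection is needed.

\begin{remark}[Other penalties]
The proof uses c) only through (P1) and (P2). It therefore applies to all nonnegative combinations of the four penalties, such as the elastic net.
\end{remark}

\noindent Convergence of the centers does not in itself show that a variable is eventually left out. For HT $K$-means this takes only a few more lines. Let
\[
J(A)=\{j:a_j\ne0\text{ for some }a\in A\}
\]
be the set of variables used by $A$, so that $\pen_0(A)=\#J(A)$.

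\begin{theorem}\label{theo:sel}
Assume a), and let $\pen=\pen_0$ and $\lambda>0$.
\begin{enumerate}
\item If $\M=\{\bar A\}$, then with probability one every nearly optimal sequence has $J(A_n)=J(\bar A)$ for all large $n$.
\item If the unpenalized criterion $D(\cdot,F)$ has a unique minimizer $A^*$ over $\AK$, then $\M=\{A^*\}$ for all sufficiently small $\lambda$.
\end{enumerate}
\end{theorem}

\noindent For small $\lambda$, HT $K$-means thus converges to the classical solution and eventually uses exactly the same variables. This gives almost sure versions of the statements about $\pen_0$ in Theorems~2 and~3 of \citet{RZ2020}. Their statement on variable selection for $\pen_1$ and $\pen_3$ is a separate result, which we do not treat.

\section{Comparison with earlier proofs}\label{sec:comp}

The preprint of \citet{RZ2020} leaves its proofs to a supplement available on request. We have seen neither that supplement nor the proofs in the journal version, so we compare with the established arguments for $K$-means.

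The proof of \citet{Pollard1981} consists of an induction on the number of centers to bound them, a uniform strong law, and a continuity argument. None of these is needed here.

\citet{Thorpe2015} obtain a lower bound on the criterion from the weak convergence of $F_n$ and a version of Fatou's lemma for varying measures. They then bound the minimizers in a separate proposition. Without a penalty, this uses $K$ support points and a comparison with $K-1$ centers. With a penalty, it uses coercivity. We keep their pattern of matching upper and lower bounds, but our lower bound needs only the ordinary Fatou lemma, and the boundedness proposition disappears.

\citet[Theorem~1.2]{Jaffe2022} proves conclusion~2 without uniqueness for unpenalized clustering, when the support has at least $K$ points. The proof develops continuity properties of maps into spaces of sets, and it covers far more general metric spaces than ours. In $\R^p$, completion gives this conclusion directly, with or without a penalty and with no condition on the support.

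Two of our ingredients are classical. Bounding a criterion by its infimum over a neighborhood, including a neighborhood of infinity, and applying the strong law to that bound is the method of \citet{Wald1949}; see also \citet[Section~5.2.1]{vdV1998}. Centers at infinity appear in the quantization literature, for instance in \citet{Sabin1986}. What we add is the completion step, which handles diverging centers, merging centers and all four penalties at once.

\section{An example}\label{sec:ex}

We return to the uniform distribution on $\{-1,1\}$, now with $K=3$, $\pen=\pen_0$ and $\lambda=1/2$. For the population and for every sample, the set $\{0\}$ has value $1$ and any other set has value at least $1/2$. The value $1/2$ is attained by $\{-1,1,t\}$ for every real $t$. Hence $A_n=\{-1,1,n\}$ is a sequence of exact sample optima with no convergent subsequence. Its completions give the sets $\{-1,1,t\}$, all of which lie in $\M$. So, without uniqueness, Theorem~\ref{theo:cons} holds even though the sample centers need not be bounded.

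\clearpage
\appendix
\section*{Supplementary material}

\subsection*{Proof of Theorem \ref{theo:cons}}

\noindent\textbf{Step 1: the strong law.}
Fix $E_1,E_2,\ldots\in\AK$ with $W(E_i,F)\to w$. For each nonempty finite $C\subset\mathbb Q^p$ and each integer $m\ge1$, define the open set
\[
U(C,m)=\{y\in\R^p:\ d(y,C)<1/m\ \text{ or }\ \|y\|_2>m\}.
\]
The sets $E_i$ and $U(C,m)$ form a countable family. By a) and the strong law of large numbers, with probability one
\begin{equation}\label{eq:lln}
D(S,F_n)\to D(S,F)\qquad\text{for every $S$ in this family.}
\end{equation}
Fix such an outcome and a nearly optimal sequence $(A_n)$. Comparing $A_n$ with $E_i$, and then letting $i\to\infty$, gives
\begin{equation}\label{eq:upper}
\limsup_n W(A_n,F_n)\le w .
\end{equation}
It suffices to show that every subsequence has a further subsequence along which conclusions 1 and 2 hold. We may therefore assume that all $A_n$ have the same number $k\le K$ of points, listed as the rows of a matrix $\mu^n$, and that each entry of $\mu^n$ converges in $[-\infty,\infty]$.

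\medskip
\noindent\textbf{Step 2: every completion is optimal.}
Fix any completion $\nu$ of $(\mu^n)$, and let $B\in\AK$ be its set of rows.

Let $0<\theta<1$. Each entry $\mu^n_{l,j}$ tends to $\nu_{l,j}$ or to $\pm\infty$, so $|\mu^n_{l,j}|\ge\theta|\nu_{l,j}|$ for large $n$. By (P2) and (P1), we then have $\pen(A_n)\ge\theta^2\pen(\nu)\ge\theta^2\pen(B)$.

For each $m$, choose a finite $C_m\subset\mathbb Q^p$ with $d_H(C_m,B)<1/m$, and put $U_m=U(C_m,m)$. This open set contains $B$ and all points of norm greater than $m$. Each row of $\mu^n$ either converges to a point of $B$ or has norm tending to infinity. For large $n$ we thus have $A_n\subset U_m$, and hence $D(A_n,F_n)\ge D(U_m,F_n)$. By (\ref{eq:lln}),
\[
\liminf_n W(A_n,F_n)\ge D(U_m,F)+\lambda\theta^2\pen(B).
\]
Every point of $U_m$ is within $2/m$ of $B$ or has norm greater than $m$, so
\[
d(x,U_m)\ge\min\{d(x,B)-2/m,\ m-\|x\|_2\}\longrightarrow d(x,B)\qquad(m\to\infty).
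\]
Letting $m\to\infty$ with Fatou's lemma, and then $\theta\to1$, we obtain
\[
\liminf_n W(A_n,F_n)\ge W(B,F)\ge w .
\]
Together with (\ref{eq:upper}), this proves conclusion 1 and shows that $B\in\M$. In particular, $\M$ is nonempty.

\medskip
\noindent\textbf{Step 3: choosing the completion.}
For each $n$, let $\nu^n$ be the completion which agrees with $\mu^n$ in the entries whose limit is infinite. Step 2 applies to each one of these matrices, so the set $B_n$ of rows of $\nu^n$ belongs to $\M$. Every entry of $\mu^n-\nu^n$ is either identically zero or tends to zero. Hence $d_H(A_n,B_n)\to0$, which proves conclusion 2. \qed

\subsection*{Proof of Theorem \ref{theo:sel}}

We use that $d_H(G_n,A)\to0$ implies $J(A)\subset J(G_n)$ for large $n$, since a nonzero coordinate remains nonzero under small perturbations.

\medskip
\noindent\textbf{Part 1.}
We work on the event of Theorem~\ref{theo:cons}, intersected with the probability-one event that $D(\bar A,F_n)\to D(\bar A,F)$. Since $|d(x,A_n)-d(x,\bar A)|\le d_H(A_n,\bar A)$ for all $x$, the triangle inequality in $L^2(F_n)$ gives
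\[
\big|D(A_n,F_n)^{1/2}-D(\bar A,F_n)^{1/2}\big|\le d_H(A_n,\bar A)\to0 .
\]
Thus $D(A_n,F_n)\to D(\bar A,F)$. As $W(A_n,F_n)\to W(\bar A,F)$ and $\lambda>0$, the integers $\#J(A_n)$ converge to $\#J(\bar A)$. For large $n$, the set $J(A_n)$ therefore contains $J(\bar A)$ and has the same size, so the two are equal.

\medskip
\noindent\textbf{Part 2.}
If the claim fails, there are positive $\lambda_n\to0$ and sets $G_n\in\AK$, different from $A^*$, with
\begin{equation}\label{eq:small}
D(G_n,F)+\lambda_n\pen_0(G_n)\le D(A^*,F)+\lambda_n\pen_0(A^*).
\end{equation}
In particular, $D(G_n,F)\le D(A^*,F)+\lambda_np$. The proof of Theorem~\ref{theo:cons} uses the distributions $F_n$ only through (\ref{eq:lln}), so it remains valid when every $F_n$ is replaced by $F$. This version, with $\lambda=0$, gives $d_H(G_n,A^*)\to0$. Hence $\pen_0(G_n)\ge\pen_0(A^*)$ for large $n$, and (\ref{eq:small}) yields $D(G_n,F)\le D(A^*,F)$. This contradicts the uniqueness of $A^*$. \qed

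\end{document}
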